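\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{subsection}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Nearly clearing every school at once:\\ Two-sided t\^atonnement in admissions markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks how many admissions cycles a decentralized market needs before \emph{every} school is close to its target class size. In a nonatomic market with $n$ schools, a procedure that sees only the enrollments induced by trial cutoffs needs $\Omega(n)$ cycles in the worst case, or $\Omega(\sqrt n)$ if it randomizes. I show that polylogarithmically many cycles suffice, for fixed accuracy $\varepsilon$, when students adjust too. In each nonbinding cycle, schools choose cutoffs, students choose (possibly fractional) lengths for their application lists, and each participant sees only its own count of accepted applications. Suppose all follow a certain deterministic rule. After $O(\varepsilon^{-6}\log^{13}(n/(\varepsilon q_{\min})))$ cycles, where $q_{\min}$ is the smallest capacity, no school's demand exceeds $1+\varepsilon$ times its capacity, and each school with a positive cutoff has demand at least $1-\varepsilon$ times its capacity. Preferences and tie-free scores are arbitrary. Because no school is excepted, two runs bound every exact equilibrium from above and below. In finite markets with strict preferences and fixed $\varepsilon$, the method computes two matchings in polylogarithmic parallel time and nearly linear work. Each is exactly stable after every capacity $q_c$ is changed by at most $\lceil\varepsilon q_c\rceil$, and every stable matching of the original market lies between them, student by student. A tolerance of $q_c^{1-\alpha}$ for fixed $\alpha>0$ is unattainable in $\mathsf{NC}$ unless $\mathsf{CC}\subseteq\mathsf{NC}$.
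\end{abstract}

\pagebreak
\tableofcontents
\pagebreak

\section{Introduction}
This article studies the speed at which an admissions market can find its equilibrium without a central authority. In the nonatomic model of Azevedo and Leshno (2016), a stable assignment is described by one score cutoff per school. Kapur (2021) views these cutoffs as the resting point of a t\^atonnement process, in which each school compares its enrollment with its target and moves its cutoff accordingly. He places deferred acceptance (DA) among such processes and proposes t\^atonnement as a general way to compute the equilibrium. One of his two grounds for studying comparative statics at equilibrium is the supposition that decentralized cutoffs settle within a few admissions cycles. He gives no bound on the number of cycles. The number matters, because real markets run out of time (Roth and Xing 1997), and a college market may contain thousands of schools.

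Earlier work on this question falls into two groups. The first seeks \emph{exact or very precise} solutions and takes polynomially many rounds. Feder, Megiddo, and Plotkin (2000) find a stable matching in parallel time about $\sqrt m$, where $m$ is the total length of the preference lists. Polylogarithmic time is conjectured to be impossible, since stable marriage is complete for the comparator-circuit class $\mathsf{CC}$ (Mayr and Subramanian 1992; Cook, Filmus, and L\^e 2014). In the nonatomic model, a t\^atonnement step of unit size is nonexpansive in the $\ell_1$ norm. Thus the fixed-point algorithms of Haslebacher et al.\ (2025), Chen and Daskalakis (2026), and Fan and Kim (2026) clear the market to accuracy $\varepsilon$ with $\operatorname{poly}(n,\log(1/\varepsilon))$ evaluations of demand, where $n$ is the number of schools. These algorithms are centralized.

The second group obtains speed by accepting an error that is small \emph{in the aggregate.} Flor\'een et al.\ (2010) show that truncated DA leaves few blocking pairs when preference lists are short. Ostrovsky and Rosenbaum (2015) handle arbitrary lists in polylogarithmically many rounds, allowing an $\varepsilon$ fraction of all acceptable pairs to block, and Chang and Chatterjee (2026) obtain almost stable matchings in constantly many rounds using shared randomness. An aggregate guarantee promises nothing to any given school or student. When Kipnis and Patt-Shamir (2009) required instead that \emph{no} pair gain much by blocking, they found a polynomial lower bound on the number of rounds.

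Here I obtain polylogarithmic speed together with a guarantee for every participant. As in the near-feasible matchings of Nguyen and Vohra (2018), stability is kept exact and capacities are relaxed. Every student attends her favorite school among those whose cutoff she meets, and each school's capacity is off by a factor of at most $1\pm\varepsilon$. The results are as follows.
\begin{itemize}
\item Adjusting cutoffs in response to enrollment cannot reach such an outcome quickly. Even a planner who sees all enrollments needs $\Omega(n)$ cycles in the worst case, or $\Omega(\sqrt n)$ with randomization (Theorem \ref{lower}).
\item If students also adjust how far down their lists they apply, a number of cycles polynomial in $1/\varepsilon$ and $\log(n/q_{\min})$ suffices in every nonatomic market, where $q_{\min}$ is the smallest capacity. Each participant observes one number per cycle. This is the main result (Theorem \ref{main}). It assumes that the cycles are nonbinding trials on a fixed population, that a student's last application may be fractional, and that everyone follows the prescribed rule.
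\item A guarantee at every school yields information about the \emph{exact} equilibria. Two runs enclose all of them, and if the size of the cohort is random with a smooth distribution, each school's computed cutoff is close in expectation to its exact one (Theorem \ref{bracket}).
\item In a finite market with strict preferences, for fixed $\varepsilon$, a deterministic $\mathsf{NC}$ algorithm gives every student a school at least as good as her student-optimal stable assignment. The matching is stable once each school adds at most an $\varepsilon$ fraction of its seats, rounded up. A companion matching bounds every student's stable assignments from below (Theorem \ref{finite}). Improving the tolerance by a power of the capacity would put $\mathsf{CC}$ in $\mathsf{NC}$ (Theorem \ref{hard}).
\end{itemize}

Several tools in the proof are borrowed. Describing stability by thresholds on both sides follows Adachi (2000). Each participant searches for its threshold by probabilistic bisection (Horstein 1963), analyzed as a multiplicative-weights method (Arora, Hazan, and Kale 2012). Coordinatewise weights and a sign inequality like Lemma \ref{sign} are also central in Chen and Daskalakis (2026) and Fan and Kim (2026). Congestion is controlled by the peeling idea of Parnas and Ron (2007), and the repeated steepening of supply curves adapts the recursive regularization of Allen-Zhu (2018). The step that reaches every school is Lemma \ref{estimate}. A participant keeps its old threshold until it has seen enough imbalance to pay for the errors it will make while searching. The market's total error is then proportional to the mass of participants who need to move, however small that mass is, and so the remaining imbalance can be halved repeatedly at the same cost.

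\subsection{Organization}
In \S\ref{sec:model}, I define approximate equilibria, relate them to exact ones, prove the lower bound, and state the main theorem. In \S\ref{sec:alg}, I construct the adjustment rule in a model that treats students and schools symmetrically, and deduce the main theorem. Finite markets are treated in \S\ref{sec:finite}.

\section{Approximate equilibria of admissions markets}\label{sec:model}
In this section, I explain what is to be computed and compare two kinds of adjustment process.

\subsection{Admissions markets}
\begin{definition}
An \emph{admissions market} has a set $C$ of $n$ schools with capacities $q_c\in(0,\infty)$, and a probability measure $\eta$ over students. Student $s$ has a strict preference order $\succ_s$ on $C$ and a score $\theta_{sc}$ at each school $c$. Each score is marginally uniform on $[0,1]$.
\end{definition}
Uniformity only means that scores are percentiles without ties. The joint distribution of scores and preferences is unrestricted. Write $q_{\min}\equiv\min\{1,\min_c q_c\}$.

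Given cutoffs $p\in[0,1]^C$, school $c$ admits the students with $\theta_{sc}\ge p_c$. Each student chooses her favorite admitting school, if there is one. The \emph{demand} $D_c(p)$ is the measure of the students who choose $c$.

\subsection{Notion of approximate equilibrium}
\begin{definition}
A cutoff vector $p$ is an \emph{$\varepsilon$-equilibrium} for $q$ if
\begin{align*}
D_c(p)&\le(1+\varepsilon)q_c,\quad\forall c,\\
D_c(p)&\ge(1-\varepsilon)q_c,\quad\forall c:p_c>0.
\end{align*}
A $0$-equilibrium is called an \emph{equilibrium.}
\end{definition}
Equilibria exist and correspond to stable assignments (Azevedo and Leshno 2016). An $\varepsilon$-equilibrium is an exact equilibrium for capacities that differ from $q$ by a factor within $1\pm\varepsilon$ at each school.

\subsection{Interpretation as bounds on the exact equilibria}
Multiplying all capacities by a common factor is the same as changing the size of the cohort. The next result compares markets that differ in this way.

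\begin{theorem}\label{bracket}
Let $0<\varepsilon\le1/2$.
\begin{enumerate}
\item If $\underline p$ is an $\varepsilon$-equilibrium for $e^{2\varepsilon}q$ and $\overline p$ is an $\varepsilon$-equilibrium for $e^{-2\varepsilon}q$, then $\underline p\le p^*\le\overline p$ for every equilibrium $p^*$ for $q$.
\item Suppose the capacities are $e^Xq$, where $X$ is a random real number with density at most $\rho$. For each school $c$, there is a random variable of mean at most $4\rho\varepsilon$ that bounds $|p_c-p^*_c|$ for every $\varepsilon$-equilibrium $p$ and every equilibrium $p^*$ for $e^Xq$.
\end{enumerate}
\end{theorem}

\begin{proof}
I first show that if $D_c(p)>D_c(p')$ for all $c$ with $p_c>0$, then $p\le p'$. Let $A\equiv\{c:p_c>p'_c\}$, and consider a student who chooses $c\in A$ at $p$. At $p'$ she is still admitted to $c$ and gains no admission outside $A$, so she again chooses a school in $A$. Hence $\sum_{c\in A}D_c(p)\le\sum_{c\in A}D_c(p')$, which forces $A=\varnothing$.

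The first statement follows, because $(1-\varepsilon)e^{2\varepsilon}>1>(1+\varepsilon)e^{-2\varepsilon}$.

For the second, choose an equilibrium $\hat p(x)$ for $e^xq$ for every real $x$. By the comparison just proved, $\hat p_c$ is nonincreasing, and the $c$th coordinate of any $\varepsilon$-equilibrium for $e^xq$ lies between $\hat p_c(x+2\varepsilon)$ and $\hat p_c(x-2\varepsilon)$. As $\hat p_c$ takes values in $[0,1]$, the integral of $\hat p_c(x-2\varepsilon)-\hat p_c(x+2\varepsilon)$ over the real line is at most $4\varepsilon$.
\end{proof}

The set $A$ in this proof may consist of one small school. This is why the definition must hold at every school.

\subsection{One-sided t\^atonnement}
A \emph{one-sided process} chooses cutoffs $p$ in each cycle, observes $D(p)$, and eventually outputs a cutoff vector. It may pool the observations of all schools and compute without limit. Kapur's simultaneous t\^atonnement, with any step sizes, is an example.

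\begin{theorem}\label{lower}
Suppose $q_c=1/n$ for all $c$, all schools use the same score, and all students share one unknown preference order. A deterministic one-sided process that always outputs a $\frac13$-equilibrium needs at least $3n/4-1$ cycles in the worst case. A randomized one that succeeds with probability at least $1/2$ on every such market needs $\Omega(\sqrt n)$ cycles.
\end{theorem}

\begin{proof}
In a $\frac13$-equilibrium, at least $3n/4$ schools have positive demand. Indeed, either all cutoffs are positive and every school does, or total demand is $1$ and no school has more than $4/(3n)$. Count the output as an extra cycle, and let $T$ be the resulting number of cycles.

Against a deterministic process, build the preference order from the top. In cycle $t$, take an unranked school with the lowest cutoff and rank it $t$th. No student chooses any of the remaining unranked schools in this cycle, however they are ranked later. So the demand is determined, and at most $t$ of its entries are positive. Hence $T\ge3n/4$.

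Against a randomized process, let $k\equiv\lceil\sqrt n\rceil$ and draw independent uniform grades $G_c\in\{1,\dots,2k\}$. Students prefer lower grades and break ties by index. In each cycle, set $g=2k$ and scan the schools in increasing order of cutoff. For each school, announce whether $G_c\le g$. If so, disclose $G_c$ and replace $g$ by it. A school with $G_c>g$ is chosen by nobody, since a better school has a weakly lower cutoff. Thus the announcements determine the demand.

Given the process's coins and all announcements so far, each undisclosed grade is uniform on a set of the form $\{l,\dots,2k\}$. Count the grades of at most $k$ that are disclosed for the first time in a given scan. At most $k$ of them strictly lower $g$. The others satisfy $G_c=g\le k$, which has conditional probability at most $1/k$ for each school. So the expected count is at most $k+n/k\le3\sqrt n$.

Let $Y$ be the number of grades that are at most $k$. On success, at least $Y-n/4$ of these have been disclosed. Since $\mathbb E|Y-n/2|\le\sqrt n/2$, it follows that $3\sqrt n\,T\ge n/8-\sqrt n/2$.
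\end{proof}

This market is a limiting case of Kapur's single-score logit model. Student-proposing DA also takes $n$ rounds in it. The trouble is that a few popular schools attract everyone and hide the rest of the market.

\subsection{Two-sided t\^atonnement}
\begin{definition}
In each cycle of a \emph{two-sided t\^atonnement process,} every school $c$ posts a cutoff $p_c$ and every student $s$ posts a list length $t_s\in[0,n]$. She applies with weight $1$ to her top $\lfloor t_s\rfloor$ schools and with weight $t_s-\lfloor t_s\rfloor$ to the next. An application is \emph{accepted} if $\theta_{sc}\ge p_c$. A student observes the total weight of her accepted applications. A school observes the total weight, integrated against $\eta$, of the applications it accepts. A participant's choices depend only on its own observations, its own capacity, and the public parameters $n$, $q_{\min}$, and $\varepsilon$. The output is a cutoff for each school.
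\end{definition}

\begin{theorem}\label{main}
For $0<\varepsilon\le1/2$, there is a deterministic two-sided t\^atonnement process that, in every admissions market, outputs an $\varepsilon$-equilibrium after
\[
O\!\left(\varepsilon^{-6}\log^{13}\frac{n}{\varepsilon q_{\min}}\right)
\]
cycles. The implied constant is absolute.
\end{theorem}

\section{Computing approximate equilibria by two-sided t\^atonnement}\label{sec:alg}
In this section, I prove Theorem \ref{main}. Each participant temporarily replaces its fixed target with an upward-sloping supply curve. The market can quickly estimate the equilibrium \emph{quantities} under such curves. Each participant then doubles the slope of its curve about the estimate, which hardly changes those quantities. After logarithmically many doublings, the curve is so steep that the quantity reveals the \emph{threshold.} This works for all but a small mass of participants, and repeating it halves the remaining imbalance each time.

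\subsection{Threshold markets}
\begin{definition}
A \emph{threshold market} with $N\ge2$ levels and \emph{grain} $\zeta$ has a finite set $V$ of agents, divided into two sides, with masses $w_v>0$ summing to $1$. It also has a finite set of contracts. Each contract $e$ has a volume $\nu_e>0$ and either one party or two parties on opposite sides. Each party $v\in e$ gives it a level $\lambda_v(e)\in\{1,\dots,N\}$. For every agent $v$,
\begin{enumerate}
\item the contracts of $v$ at any one level have total volume at most $\zeta w_v$, and
\item the one-party contracts of $v$ have total volume $2w_v$.
\end{enumerate}
\end{definition}
One-party contracts stand for empty seats and nonassignment. Given thresholds $\tau\in\{0,\dots,N\}^V$, contract $e$ is \emph{active} if $\lambda_v(e)>\tau_v$ for each party $v$. Let $x_e(\tau)$ be $\nu_e$ if $e$ is active and $0$ otherwise. The \emph{load} of $v$ is
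\[
L_v(\tau)\equiv\frac1{w_v}\sum_{e\ni v}x_e(\tau).
\]
It is at least $2$ when $\tau_v=0$, is $0$ when $\tau_v=N$, and falls by at most $\zeta$ when $\tau_v$ rises by one. In a \emph{cycle,} every agent posts a threshold and observes its own load.

Write $\|f\|\equiv\sum_vw_v|f_v|$ and $w(A)\equiv\sum_{v\in A}w_v$. The \emph{imbalance} at tolerance $u$ is
\[
\Delta_u(\tau)\equiv\sum_vw_v\dist\bigl(L_v(\tau),[1-u,1+u]\bigr).
\]

\begin{theorem}\label{general}
Let $\varepsilon,\beta\in(0,1/2]$ and $\Lambda\equiv\log_2(N/(\varepsilon\beta))$. There is a deterministic rule, using only an agent's own loads and $N,\varepsilon,\beta$, with the following property. If every agent follows it in a threshold market of grain $\zeta\le\varepsilon\beta/(10^4\Lambda^2)$, then after $O(\varepsilon^{-6}\Lambda^{13})$ cycles the thresholds satisfy $\Delta_\varepsilon(\tau)\le\beta$.
\end{theorem}

The dependence on $\beta$ is polylogarithmic, so $\beta$ can be taken smaller than the mass of any school. Until this theorem is proved, fix
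\begin{gather*}
P\equiv\lceil\log_2(1/\beta)\rceil,\qquad h\equiv\frac{\varepsilon}{3P},\qquad K\equiv\lceil\log_2(N/h)\rceil,\\
W\equiv\lceil240000K/h^2\rceil,\qquad T\equiv W^3\lceil\log_2(N+1)\rceil.
\end{gather*}
Since $P\le\Lambda$ and $K\le3\Lambda$, the hypothesis on the grain gives
\begin{equation}\label{grain}
\zeta\le\frac{\beta h}{1000K}.
\end{equation}

\subsection{Supply schedules and a sign inequality}
\begin{definition}
A \emph{supply schedule} for $v$ is a sequence
\[
\tfrac12\le a_v(0)\le a_v(1)\le\dots\le a_v(N+1)\le\tfrac32.
\]
Its \emph{band} at threshold $j$ is $I_v(j)\equiv[a_v(j),a_v(j+1)]$. Given a schedule for each agent, a pair $(\tau^*,r^*)$ is \emph{balanced} if $r^*_v\in I_v(\tau^*_v)$ and $|L_v(\tau^*)-r^*_v|\le\zeta$ for all $v$.
\end{definition}
In a balanced pair, every load is at most $2$. Balanced pairs are used only in the analysis.

\begin{lemma}
Every choice of schedules admits a balanced pair.
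\end{lemma}
\begin{proof}
Given the thresholds of the other side, let $v$ respond with the least threshold $j$ at which its load is at most $a_v(j+1)$. Such a $j$ exists and is positive. By minimality, the load at $j-1$ exceeds $a_v(j)$, so the load at $j$ is within $\zeta$ of $I_v(j)$. The response is nonincreasing in the other side's thresholds. Composing the responses of the two sides gives a nondecreasing map of a finite lattice to itself. Iterating from the least element reaches a fixed point, which gives the required thresholds.
\end{proof}

Call $\sigma\in[-1,1]^V$ a \emph{sign vector} for $(\tau,\tau^*)$ if $\sigma_v=\sgn(\tau^*_v-\tau_v)$ whenever $\tau^*_v\ne\tau_v$. Its other entries are free. The next lemma says that excess load points toward $\tau^*$ on average, even if the contracts of a set $H$ of agents are cut back.

\begin{lemma}\label{sign}
Let $\sigma$ be a sign vector for $(\tau,\tau^*)$ and let $H\subseteq V$. Suppose $0\le x_e\le x_e(\tau)$ for all $e$, and $x_e=x_e(\tau)$ when $e$ has no party in $H$. Put $\ell_v\equiv\sum_{e\ni v}x_e/w_v$. Then
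\[
\sum_vw_v\sigma_v\bigl(\ell_v-L_v(\tau^*)\bigr)\ge-2\sum_{v\in H}w_vL_v(\tau^*).
\]
\end{lemma}
\begin{proof}
The left side is $\sum_e(x_e-x_e(\tau^*))\sigma(e)$, where $\sigma(e)\equiv\sum_{v\in e}\sigma_v$.

If $x_e>x_e(\tau^*)$, then $e$ is active at $\tau$ but not at $\tau^*$. Some party then has $\sigma_v=1$, so $\sigma(e)\ge0$. If $x_e<x_e(\tau^*)$ and $e$ has no party in $H$, then $e$ is active at $\tau^*$ but not at $\tau$, and likewise $\sigma(e)\le0$. So only contracts with a party in $H$ contribute negative terms, and each such term is at least $-2x_e(\tau^*)$.
\end{proof}

Because schedules are nondecreasing, any $r_v\in I_v(\tau_v)$ and $r_v^*\in I_v(\tau_v^*)$ satisfy
\begin{equation}\label{mono}
\sgn(\tau^*_v-\tau_v)(r_v-r^*_v)=-|r_v-r^*_v|\quad\text{if }\tau_v\ne\tau^*_v.
\end{equation}

\begin{lemma}\label{compare}
If $(\tau^*,r^*)$ is balanced and $r_v\in I_v(\tau_v)$ for all $v$, then $\|r-r^*\|\le\|L(\tau)-r\|+\zeta$.
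\end{lemma}
\begin{proof}
By \eqref{mono}, there is a sign vector with $\sigma_v(r_v-r^*_v)=-|r_v-r^*_v|$ for all $v$. Lemma \ref{sign} with $H=\varnothing$ gives
\[
0\le\sum_vw_v\sigma_v\bigl(L_v(\tau)-L_v(\tau^*)\bigr)\le\|L(\tau)-r\|-\|r-r^*\|+\|r^*-L(\tau^*)\|.\qedhere
\]
\end{proof}

\subsection{Rationing}
At a poor choice of thresholds, some loads may be enormous. The following procedure produces bounded observations to which Lemma \ref{sign} still applies.

\begin{algorithm}
\emph{Rationing} at thresholds $\tau$ with limit $U\ge1$ proceeds as follows. Let $\kappa\equiv\lceil\log_2N\rceil$, $\omega_0\equiv2^{-\kappa}$, and $\omega_i\equiv2^{i-1-\kappa}$ for $1\le i\le\kappa$. Every agent starts with a tally of zero. For $i=0,\dots,\kappa$:
\begin{enumerate}
\item Agent $v$ posts $N$ if it has withdrawn, and $\tau_v$ otherwise.
\item It adds $\omega_i$ times its load to its tally, and withdraws if the tally is at least $U$.
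\end{enumerate}
Let $\ell_v$ be the final tally and $H\equiv\{v:\ell_v\ge U\}$ the set of agents who withdrew.
\end{algorithm}

\begin{lemma}\label{ration}
Every tally is at most $2U$. Moreover, $\ell$ arises from a vector $x$ that satisfies the hypothesis of Lemma \ref{sign} for $\tau$ and $H$.
\end{lemma}
\begin{proof}
Loads are at most $\zeta N\le N$, so each tally is at most $1$ after the first cycle. Loads never rise during the procedure, and $\omega_i=\omega_0+\dots+\omega_{i-1}$, so a tally at most doubles in each later cycle. It stops growing once it reaches $U$.

Let $x_e$ be $\nu_e$ times the sum of $\omega_i$ over the cycles in which $e$ is active. The $\omega_i$ sum to $1$, so $x$ has the stated properties.
\end{proof}

\subsection{Estimating balanced quantities}
\begin{algorithm}
\emph{Estimation} with schedules $a$ and default thresholds $\pi$ proceeds as follows. Each agent $v$ holds weights $\phi_v(0),\dots,\phi_v(N)$, initially all $1$. For $t=1,\dots,T$:
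\begin{enumerate}
\item Agent $v$ is \emph{waiting} if $\sum_{t'<t}|z_v^{t'}|<82T/W$, and \emph{searching} otherwise. If waiting, it sets $\tau^t_v\equiv\pi_v$. If searching, it takes for $\tau_v^t$ the least median of $\phi_v$. Thus at most half of the weight lies strictly on either side of $\tau^t_v$.
\item The agents ration at $\tau^t$ with limit $W$, obtaining tallies $\ell^t$. Agent $v$ lets $r_v^t$ be the point of $I_v(\tau_v^t)$ nearest to $\ell_v^t$, and sets $z_v^t\equiv\ell_v^t-r_v^t$.
\item Define
\[
g_v^t(j)\equiv\begin{cases}|z_v^t|,&(j-\tau_v^t)z_v^t>0,\\-|z_v^t|,&\text{otherwise.}\end{cases}
\]
If $v$ is searching, it multiplies each $\phi_v(j)$ by $1+g_v^t(j)/W^2$.
\end{enumerate}
Agent $v$ returns $\bar r_v\equiv\frac1T\sum_tr_v^t$.
\end{algorithm}

A searching agent thus moves weight toward higher thresholds when it sees excess load, and toward lower ones when it sees a shortfall. In the next lemma, the error is charged only to the agents whose default differs from their balanced threshold, although other agents may also be drawn into searching.

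\begin{lemma}\label{estimate}
Let $(\tau^*,r^*)$ be balanced for $a$, and let $B\equiv\{v:\tau_v^*\ne\pi_v\}$. Then
\[
\|\bar r-r^*\|\le\frac{200}{W}\,w(B)+\zeta.
\]
\end{lemma}

\begin{proof}
Put $f_v^t(j)\equiv g_v^t(j)+8|z_v^t|/W$. I prove three statements.
\begin{enumerate}
\item For every $t$, $\|r^t-r^*\|\le\sum_vw_vf_v^t(\tau_v^*)+\zeta$.
\item For every $v$ and $j$, the sum of $f_v^t(j)$ over the steps at which $v$ is searching is at most $41T/W$.
\item The sum of $f_v^t(j)$ over all steps is at most $200T/W$, and it is at most $0$ if $j=\pi_v$.
\end{enumerate}
The lemma follows by averaging the first statement over $t$ and applying the third.

\emph{First statement.} Fix $t$ and omit it from the notation. Take the sign vector for $(\tau,\tau^*)$ with $\sigma_v=-\sgn(\ell_v-r_v^*)$ wherever $\tau_v=\tau_v^*$. Then for all $v$,
\[
\sigma_v(\ell_v-r_v^*)=g_v(\tau_v^*)-|r_v-r_v^*|.
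\]
When $\tau_v\ne\tau_v^*$, this follows from \eqref{mono} and $\sigma_vz_v=g_v(\tau_v^*)$. When $\tau_v=\tau_v^*$, the point $r_v$ is the projection of $\ell_v$ onto an interval containing $r_v^*$. Hence $|\ell_v-r_v^*|=|z_v|+|r_v-r_v^*|$, while $g_v(\tau_v^*)=-|z_v|$.

Lemmas \ref{sign} and \ref{ration} now give
\[
-4w(H)\le\sum_vw_vg_v(\tau_v^*)-\|r-r^*\|+\zeta.
\]
Each $v\in H$ has $z_v\ge W-3/2\ge W/2$, so $4w(H)\le\sum_v8w_v|z_v|/W$. The statement follows.

\emph{Second statement.} Fix $v$ and omit it, and let all sums run over its searching steps. Note that $-3/2\le z^t\le2W$ and $W\ge16$. The thresholds with $g^t(j)>0$ lie strictly on one side of the median, so the total weight never rises. In particular, $\phi(j)\le N+1$ throughout. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
\begin{equation}\label{regret}
\sum g^t(j)\le W^2\ln(N+1)+\frac1{W^2}\sum(z^t)^2\le\frac TW+\frac2W\sum|z^t|.
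\end{equation}
Next, $g^t(N)=z^t$ at every step. This is immediate if $\tau^t<N$, and if $\tau^t=N$ the tally is zero, so $z^t<0$. Since $|z^t|\le z^t+3$, taking $j=N$ in \eqref{regret} gives
\[
(1-2/W)\sum|z^t|\le3T+T/W,
\]
whence $\sum|z^t|\le4T$. Therefore $\sum f^t(j)\le T/W+(10/W)\cdot4T=41T/W$.

\emph{Third statement.} At a waiting step, $f^t(\pi_v)\le-|z^t|/2$. If the agent never searches, the claim for $j=\pi_v$ follows. If it does search, its waiting steps contribute at most $-41T/W$, which cancels the bound in the second statement.

For any $j$, we have $f^t(j)\le\frac32|z^t|$, and the sum of $|z^t|$ over the waiting steps is at most $82T/W+2W$. The total is therefore at most $164T/W+3W\le200T/W$.
\end{proof}

\subsection{Halving the imbalance}
\begin{algorithm}
A \emph{phase} starts from thresholds $\pi$ and a tolerance $u\ge0$ with $u+3h\le1/2$. Let $J\equiv[1-u-3h,1+u+3h]$, and let $[y]_J$ denote the point of $J$ nearest to $y$.
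\begin{enumerate}
\item The agents post $\pi$. Agent $v$ lets $\xi_v$ be the point of $[1-u,1+u]$ nearest to $L_v(\pi)$, and adopts the schedule
\[
a_v^0(j)\equiv\begin{cases}\xi_v-h-h(\pi_v-j)/N,&j\le\pi_v,\\ \xi_v+h+h(j-\pi_v-1)/N,&j>\pi_v.\end{cases}
\]
\item For $k=0,\dots,K-1$, the agents run estimation with schedules $a^k$ and defaults $\pi$, obtaining $\bar r^k$. Each then sets
\[
a_v^{k+1}(j)\equiv\bigl[2a_v^k(j)-\bar r_v^k\bigr]_J.
\]
\item Agent $v$ lets $\hat\tau_v$ be the largest threshold whose band under $a_v^K$ meets the interior of $J$, or $N$ if there is none.
\item The agents ration at $\hat\tau$ with limit $4$. Agent $v$ returns $\pi_v'\equiv N$ if it withdrew, and $\pi_v'\equiv\hat\tau_v$ otherwise.
\end{enumerate}
\end{algorithm}
Each $a^k_v$ is nondecreasing with values in $J\subseteq[1/2,3/2]$, so it is a supply schedule, and $\bar r^k_v\in J$.

\begin{lemma}\label{phase}
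If $b\ge\beta$ and $\Delta_u(\pi)\le b$, then $\Delta_{u+3h}(\pi')\le b/2$.
\end{lemma}

\begin{proof}
For $k=0,\dots,K$, fix a balanced pair $(\tau^k,r^k)$ for $a^k$. (Superscripts now index schedules.) Define the \emph{drift} of agent $v$ by
\[
d_v^k\equiv\sum_{i<k}\bigl(|\bar r_v^i-r_v^i|+|r_v^{i+1}-r_v^i|\bigr).
\]
I show that the drift is small, that an agent of small drift finds its threshold, and that the last step limits the harm done by the others.

\emph{The drift is small.} Let $\delta_k\equiv\|\bar r^k-r^k\|$ and $r_v'\equiv[2r_v^k-\bar r_v^k]_J$. Then $r_v'$ lies in the band of $a_v^{k+1}$ at $\tau_v^k$, and $\|r'-r^k\|\le\delta_k$. Lemma \ref{compare} gives $\|r'-r^{k+1}\|\le\|L(\tau^k)-r'\|+\zeta\le\delta_k+2\zeta$. Hence
\begin{equation}\label{driftstep}
\|d^{k+1}\|\le\|d^k\|+3\delta_k+2\zeta.
\end{equation}
The same lemma, applied to $(\pi,\xi)$, gives $\|r^0-\xi\|\le b+\zeta$.

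Suppose that $|r_v^0-\xi_v|+d_v^k<h$. Then $\bar r_v^0,\dots,\bar r_v^{k-1}$ and $r_v^k$ all lie in $(\xi_v-h,\xi_v+h)$. The band at $\pi_v$ is initially $[\xi_v-h,\xi_v+h]$. Each of the first $k$ updates dilates it about one of its own points and intersects it with $J$, so it still contains that interval. Thus $r_v^k$ is interior to the band at $\pi_v$ and belongs to no other band, which forces $\tau_v^k=\pi_v$. By Markov's inequality,
\begin{equation}\label{moved}
w\bigl(\{v:\tau_v^k\ne\pi_v\}\bigr)\le\frac{b+\zeta+\|d^k\|}{h}.
\end{equation}

I claim that $\|d^k\|\le kbh/(100K)$ for $k\le K$. This holds for $k=0$. If it holds for some $k<K$, then the right side of \eqref{moved} is at most $2b/h$. Lemma \ref{estimate} and the choice of $W$ then give $\delta_k\le bh/(600K)+\zeta$. By \eqref{driftstep} and \eqref{grain}, the norm of the drift grows by at most $bh/(200K)+5\zeta\le bh/(100K)$, proving the claim. Consequently, the set $Z\equiv\{v:d_v^K\ge h\}$ has
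\[
w(Z)\le b/100.
\]

\emph{Agents outside $Z$ find their thresholds.} An entry of a schedule that reaches an endpoint of $J$ stays there, because $\bar r_v^k\in J$. So if two entries of $a_v^K$ were interior to $J$, neither would ever have been truncated. They would differ by at least $2^Kh/N\ge1$, which is impossible since $J$ has length at most $1$.

If the bands at $j<j'$ both meet the interior of $J$, then the entries $a_v^K(j+1),\dots,a_v^K(j')$ are all interior to $J$. Hence $j'=j+1$.

For $v\notin Z$, we have $|r_v^0-\xi_v|\le2h$ and $|r_v^K-r_v^0|<h$, so $r_v^K$ is interior to $J$. Therefore
\begin{equation}\label{found}
\hat\tau_v\in\{\tau_v^K,\tau_v^K+1\},\quad\forall v\notin Z.
\end{equation}

\emph{The last step.} Let $H$ and $x$ be the withdrawn set and the vector of Lemma \ref{ration} in step 4. Tallies are at most $8$, so the contracts with a party in $Z$ have total $x$-value at most $8w(Z)$. By \eqref{found}, a contract with no party in $Z$ that is active at $\hat\tau$ is active at $\tau^K$. Such contracts add at most $L_v(\tau^K)\le2$ to the tally of $v$. Each $v\in H\setminus Z$ therefore has $x$-value at least $2w_v$ on contracts whose other party is in $Z$. This gives $w(H\setminus Z)\le4w(Z)$, and so $w(H\cup Z)\le5w(Z)$.

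Now compare the active contracts at $\pi'$ and $\tau^K$.
\begin{itemize}
\item A contract active only at $\pi'$ has no party in $H$, so $x_e=\nu_e$, and it has a party in $Z$ by \eqref{found}. These contracts have total volume at most $8w(Z)$.
\item A contract active only at $\tau^K$ either has a party in $H\cup Z$ or, by \eqref{found}, is at level $\tau_v^K+1$ for some party $v$. These contracts have total volume at most $2w(H\cup Z)+\zeta\le10w(Z)+\zeta$.
\end{itemize}
Each contract enters at most two loads, so
\[
\|L(\pi')-r^K\|\le2\bigl(18w(Z)+\zeta\bigr)+\zeta\le0.36\,b+3\zeta\le b/2.
\]
Since $r_v^K\in J$ for every $v$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Start with every threshold equal to $N$, so that $\Delta_0=1$. Run $P$ phases in succession, with $u=0,3h,\dots,3(P-1)h$. For $i\le P-1$ we have $2^{-i}\ge\beta$, so Lemma \ref{phase} shows inductively that $\Delta_{3ih}\le2^{-i}$ after $i\le P$ phases. At the end, $3Ph=\varepsilon$ and $2^{-P}\le\beta$.

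The number of cycles is $O(PKT\log N)$. Here $P$, $K$, and $\log N$ are $O(\Lambda)$, while $W=O(\Lambda^3/\varepsilon^2)$ and $T=O(\Lambda^{10}/\varepsilon^6)$.
\end{proof}

\subsection{Application to nonatomic markets}
\begin{proof}[Proof of Theorem \ref{main}]
Replace each capacity above $3$ by $3$. Such a school has cutoff zero in any $\varepsilon$-equilibrium of the new market, so that cutoff vector is also an $\varepsilon$-equilibrium of the original market.

Let $M$ be a power of two, chosen below, and divide $[0,1)$ into $M$ equal half-open intervals. A student's \emph{type} consists of her preference order and the interval containing each of her scores. Discarding a null set of students leaves finitely many types $t$, each with measure $w_t>0$. Form a threshold market whose agents are these types and the schools, with $w_c\equiv q_c$, as follows.
\begin{itemize}
\item Each agent $v$ has $M$ one-party contracts of volume $2w_v/M$, at levels $1,\dots,M$.
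\item Each type $t$ and school $c$ share $M$ contracts of volume $2w_t/M$. The type places them on a block of $M$ consecutive levels, one per level, with preferred schools in higher blocks. The school places all of them at level $M+i$, where the type's score at $c$ is in the $i$th interval.
\end{itemize}
Take $N\equiv(n+1)M$. The total mass is at most $4n$, and dividing all masses and volumes by it changes no load. Each score interval at a school holds a measure $1/M$ of students, so the grain is at most $2/(Mq_{\min})$.

A threshold $\tau_t$ corresponds to the list length $\min\{n,(N-\tau_t)/M\}$, and a threshold $\tau_c$ to the cutoff $p_c=\min\{1,(\tau_c-M)^+/M\}$. One-party contracts add $2(M-\tau_v)^+/M$ to the load of $v$. The rest of the load is twice the observed weight of accepted applications, divided by $q_c$ in the case of a school. Thus each participant can compute its load. Students of one type make the same observations and act alike, so the rule of Theorem \ref{general} is a two-sided t\^atonnement process.

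Apply that theorem with tolerance $\varepsilon_1\equiv\varepsilon/4$ and $\beta\equiv\varepsilon_1q_{\min}/(4n)$. The condition on the grain holds for some $M$ bounded by a fixed power of $n/(\varepsilon q_{\min})$, which gives the stated number of cycles. Let $L$ be the final loads, $p$ the final cutoffs, and $r_v$ the point of $[1-\varepsilon_1,1+\varepsilon_1]$ nearest to $L_v$. In the original units of mass,
\begin{equation}\label{totaldev}
\sum_vw_v|L_v-r_v|\le\varepsilon_1q_{\min}.
\end{equation}

Let $o(t)$ be the choice of type $t$ at $p$, which is a school or nonassignment. Let $y_{to}$ be the part of $L_t$ that comes from option $o$. The load fills the options that admit $t$ in order of preference, up to $2$ each. So $y_{t,o(t)}=\min\{L_t,2\}$, and because $r_t<2$,
\[
\sum_o\bigl|y_{to}-r_t\mathbf 1[o=o(t)]\bigr|=|L_t-r_t|.
\]
Let $E_c\ge0$ be the active one-party volume of school $c$, so that $q_cL_c=\sum_tw_ty_{tc}+E_c$. By \eqref{totaldev},
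\[
\Bigl|\sum_{t:o(t)=c}w_tr_t+E_c-q_cr_c\Bigr|\le\varepsilon_1q_c.
\]
As $D_c(p)=\sum_{t:o(t)=c}w_t$, this gives $(1-\varepsilon_1)D_c(p)\le(1+2\varepsilon_1)q_c$. If $p_c>0$, then $E_c=0$, and it also gives $(1+\varepsilon_1)D_c(p)\ge(1-2\varepsilon_1)q_c$. Since $\varepsilon_1=\varepsilon/4\le1/8$, the vector $p$ is an $\varepsilon$-equilibrium.
\end{proof}

\section{Finite markets}\label{sec:finite}
In this section, I apply the same rule to the model of Gale and Shapley (1962). A \emph{finite market} has finitely many students and schools, a set of mutually acceptable pairs, and strict preferences over acceptable partners. Its size $m\ge2$ is the total number of students, schools, and acceptable pairs. Capacities are integers $q_c\in\{1,\dots,m\}$.

A matching $\mu$ is \emph{stable} for nonnegative integer capacities $q'$ if it respects them and, whenever a student $s$ prefers an acceptable school $c$ to $\mu(s)$, that school has $q_c'$ students, all of whom it prefers to $s$.

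\subsection{Enclosing the stable matchings in parallel}
\begin{theorem}\label{finite}
Let $0<\varepsilon\le1/2$. A deterministic algorithm, using parallel time $(\varepsilon^{-1}\log m)^{O(1)}$ and total work $m(\varepsilon^{-1}\log m)^{O(1)}$, computes for any finite market matchings $\mu^+,\mu^-$ and integer capacities $q^+,q^-$ with the following properties.
\begin{enumerate}
\item $\mu^+$ is stable for $q^+$, and $\mu^-$ is stable for $q^-$.
\item Every school has $q_c-\lceil\varepsilon q_c\rceil\le q_c^-\le q_c\le q_c^+\le q_c+\lceil\varepsilon q_c\rceil$. Also, $\sum_c|q_c^\pm-q_c|\le\varepsilon\sum_cq_c$ for each sign.
\item If $\mu$ is stable for $q$, then $\mu^+(s)\succeq_s\mu(s)\succeq_s\mu^-(s)$ for every student $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Decreasing $\varepsilon$ by a factor of at most two, assume that $1/\varepsilon$ is an integer. There is one run for each sign.

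\emph{The threshold market.} Give each student mass $1$ and each school mass $w_c\equiv(1\pm\varepsilon/2)q_c$. Let $M\ge20m/\varepsilon$ be a power of two. Each agent $v$ has $M$ one-party contracts of volume $2w_v/M$ on its lowest $M$ levels. Each acceptable pair has $M$ contracts of volume $2/M$. Both parties place them, in the same order, on a block of $M$ consecutive levels, with preferred partners in higher blocks. Then $N\equiv mM$ levels suffice, and the grain is at most $3/M$.

Apply Theorem \ref{general} with tolerance $\varepsilon/20$ and $\beta\equiv\varepsilon/(80m^2)$. Some $M$ polynomial in $m/\varepsilon$ meets the condition on the grain. Each agent has at least a $1/(4m^2)$ share of the total mass, so every final load is within $\varepsilon/10$ of $1$.

Call a school \emph{selective} if none of its one-party contracts is active. A student's load is less than $2$, so in each acceptable pair some party rejects one of the pair's contracts. That party rejects all of its lower blocks. Thus, for each acceptable pair $(s,c)$:
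\begin{quote}
$(*)$ Either $s$ has no active volume with any option she ranks below $c$, including nonassignment, or $c$ is selective and has no active volume with any student it ranks below $s$.
\end{quote}

\emph{A fractional assignment.} Divide each student's active volumes with her options by her load, so that they sum to $1$. Round their cumulative sums down to multiples of $1/M$ and take differences. The resulting numbers $y_{so}$ still sum to $1$ for each student, are positive only where there is active volume, and have each changed by less than $1/M$.

Let $F_c\equiv\sum_sy_{sc}$. Then $F_c\le w_c\frac{1+\varepsilon/10}{1-\varepsilon/10}+\frac{\varepsilon}{20}$ for all $c$, and $F_c\ge w_c\frac{1-\varepsilon/10}{1+\varepsilon/10}-\frac{\varepsilon}{20}$ for selective $c$. Both bounds are within $0.4\,\varepsilon q_c$ of $w_c$. Hence
\begin{equation}\label{Fbounds}
\begin{aligned}
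&\text{in the $+$ run,}&&F_c<(1+\varepsilon)q_c\text{ for all }c,&&F_c>q_c\text{ for selective }c;\\
&\text{in the $-$ run,}&&F_c<q_c\text{ for all }c,&&F_c>(1-\varepsilon)q_c\text{ for selective }c.
\end{aligned}
\end{equation}

\emph{Rounding.} Fix a linear cost. In the $+$ run it is the total enrollment of the schools with $F_c>q_c$. In the $-$ run it is minus the total enrollment of the selective schools. Round $y$ one binary digit at a time, as in Cohen (1995).

Suppose all entries are multiples of $2^{-i}$, with $i\ge1$. The odd multiples form a bipartite graph between students and options in which every student has even degree. Pair up the edges at each vertex, leaving at most one unpaired at an option. This splits the edges into closed trails of even length and open trails that end at options. Along each trail, alternately add and subtract $2^{-i}$, using whichever of the two patterns does not raise the cost. All entries become nonnegative multiples of $2^{-i+1}$, and student totals are unchanged. A school's total changes only if it is an odd multiple of $2^{-i}$, and then only by $2^{-i}$, so it never passes an integer.

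After $\log_2M$ steps we have a matching $\mu^\pm$ inside the support of $y$, with enrollments $n_c\in\{\lfloor F_c\rfloor,\lceil F_c\rceil\}$ and no greater cost. In the $+$ run, put $q_c^+\equiv\max\{q_c,n_c\}$. In the $-$ run, put $q_c^-\equiv n_c$ for selective schools and $q_c^-\equiv q_c$ for the others. Property 2 follows from \eqref{Fbounds} and the bound on the cost. In both runs, the capacities are respected and the selective schools are full. If $s$ prefers $c$ to $\mu^\pm(s)$, then the second alternative of $(*)$ holds, which proves property 1.

\emph{Comparison with a stable matching $\mu$.} Below, $y$ is the fractional assignment before rounding.

In the $+$ run, let $A$ be the set of schools $c$ for which some student $s$ with $\mu(s)=c$ has $y_{so}>0$ for an option $o\prec_sc$. By $(*)$, such a school is selective, and it ranks every $s'$ with $y_{s'c}>0$ at least as high as $s$. If $\mu(s')\ne c$, then stability of $\mu$ gives $\mu(s')\succ_{s'}c$, so $\mu(s')\in A$. Thus $\mu$ assigns to $A$ every student who has positive weight on $A$, and $\sum_{c\in A}F_c\le\sum_{c\in A}q_c$. By \eqref{Fbounds}, $A$ is empty. Hence $\mu^+(s)\succeq_s\mu(s)$ for all $s$.

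In the $-$ run, let $A$ be the set of schools $c$ for which some $s$ with $y_{sc}>0$ has $c\succ_s\mu(s)$. By stability, $\mu$ gives such a school $q_c$ students, each ranked above $s$. If $s'$ is one of them, then $(*)$ for the pair $(s',c)$ shows that she has no weight on options below $c$. Any better school on which she has weight belongs to $A$ by definition. So all her weight is on $A$, and $\sum_{c\in A}F_c\ge\sum_{c\in A}q_c$. Again $A$ is empty by \eqref{Fbounds}. Hence $\mu(s)\succeq_s\mu^-(s)$ for all $s$.

\emph{Running time.} In a cycle, the active volume of a pair is a simple function of two thresholds, and loads are found by parallel summation. The weights $\phi_v$ are stored as a step function with $O(T)$ pieces. Any entry of $a_v^k$ can be computed from $\pi_v$, $\xi_v$, and $\bar r_v^0,\dots,\bar r_v^{k-1}$, and $\hat\tau_v$ is found by binary search.

All numbers are rational. Within a phase, a common denominator for an agent's schedule and tallies grows by a factor of $T$ per doubling, and each weight is a product of at most $T$ factors. Only thresholds pass between phases. Thus each agent's own computation takes $(\varepsilon^{-1}\log m)^{O(1)}$ bit operations. Each rounding step takes polylogarithmic time and nearly linear work, by sorting and pointer jumping.
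\end{proof}

For example, suppose all capacities are $1$. Then opening a second seat at no more than an $\varepsilon$ fraction of the schools lets the algorithm match or improve on student-proposing DA for every student. For any capacities, a student with $\mu^+(s)=\mu^-(s)$ is certain to have that assignment in every stable matching of the original market.

\subsection{A limit on the tolerance}
Theorem \ref{finite} gives an $\mathsf{NC}$ algorithm whenever $1/\varepsilon$ is polylogarithmic in $m$. To see that little more can be expected, consider a finite market with unit capacities in which both sides rank their acceptable partners by index. Its unique stable matching is found by letting the students choose in order, and is called the lexicographically first maximal matching. Deciding whether it fills a given school is complete for $\mathsf{CC}$ (Cook, Filmus, and L\^e 2014).

\begin{theorem}\label{hard}
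Fix $\alpha\in(0,1]$. Suppose an $\mathsf{NC}$ algorithm finds, in every finite market, a matching that is stable for some $q'$ with $|q_c'-q_c|\le q_c^{1-\alpha}$ for all $c$. Then $\mathsf{CC}\subseteq\mathsf{NC}$.
\end{theorem}

\begin{proof}
Take an instance of the problem above with $n$ schools, and let $R$ be the least integer above $(2n)^{1/\alpha}$. Replace each student by $R$ consecutively ranked copies, and give each school capacity $R$. For any capacities, the unique stable matching is still found by letting students choose in order. With capacities $R$, a school enrolls $R$ students if it was filled in the original instance, and none otherwise.

Compare two runs of this procedure whose capacities differ by one added seat. After each student chooses, the remaining seats are either identical or differ by one extra seat in the larger market. So each school's enrollment differs by at most one between the runs. Passing from $q$ to $q'$ therefore changes each enrollment by at most $nR^{1-\alpha}<R/2$, and the algorithm's output decides the original instance.
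\end{proof}

\section{Discussion}
This article has examined whether a decentralized admissions market can approach equilibrium in a number of cycles that barely grows with the number of schools. When the only signal is enrollment, it cannot in the worst case. When students adjust their application lists and everyone counts accepted applications, it can, for every distribution of preferences and scores and with a guarantee at each school. The useful difference is that a school hears from students who would currently enroll elsewhere. A few popular schools can then no longer conceal the demand for the others.

The result concerns rates of growth. The exponents and constants are large, and I have not tried to reduce them. At the size of present-day markets, the rule as written takes more cycles than DA.

\subsection{Future directions}
The best dependence on $\varepsilon$ is open, as is the gap between the deterministic and randomized bounds in Theorem \ref{lower}. It would also be useful to know whether a simpler rule, or one that tolerates sampling noise between cohorts, achieves the same guarantee. Finally, participants here follow the rule during the trial cycles, and I have not studied their incentives to do so.

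\section{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Adachi, H. 2000. ``On a Characterization of Stable Matchings.'' \emph{Economics Letters} 68.
\item Allen-Zhu, Z. 2018. ``How to Make the Gradients Small Stochastically: Even Faster Convex and Nonconvex SGD.'' In \emph{Proceedings of NeurIPS.}
\item Arora, S., E. Hazan, and S. Kale. 2012. ``The Multiplicative Weights Update Method: A Meta-Algorithm and Applications.'' \emph{Theory of Computing} 8.
\item Azevedo, E. M., and J. D. Leshno. 2016. ``A Supply and Demand Framework for Two-Sided Matching Markets.'' \emph{Journal of Political Economy} 124.
\item Chang, Y.-J., and K. Chatterjee. 2026. ``A Few Shared Random Bits Suffice for Constant-Round Almost Stable Matching.'' arXiv:2608.24102.
\item Chen, F., and C. Daskalakis. 2026. ``Computing Fixed Points of $\ell_1$-Contractions in Polynomial Time.'' arXiv:2612.23939.
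\item Cohen, E. 1995. ``Approximate Max-Flow on Small Depth Networks.'' \emph{SIAM Journal on Computing} 24.
\item Cook, S. A., Y. Filmus, and D. T. M. L\^e. 2014. ``The Complexity of the Comparator Circuit Value Problem.'' \emph{ACM Transactions on Computation Theory} 6.
\item Fan, C., and J. Kim. 2026. ``Polynomial-Time Fixed-Point Computation in Every Fixed $\ell_p$ Norm.'' arXiv:2612.20066.
\item Feder, T., N. Megiddo, and S. A. Plotkin. 2000. ``A Sublinear Parallel Algorithm for Stable Matching.'' \emph{Theoretical Computer Science} 233.
\item Flor\'een, P., P. Kaski, V. Polishchuk, and J. Suomela. 2010. ``Almost Stable Matchings by Truncating the Gale--Shapley Algorithm.'' \emph{Algorithmica} 58.
\item Gale, D., and L. S. Shapley. 1962. ``College Admissions and the Stability of Marriage.'' \emph{American Mathematical Monthly} 69.
\item Haslebacher, S., J. Lill, P. Schnider, and S. Weber. 2025. ``Query-Efficient Fixpoints of $\ell_p$-Contractions.'' In \emph{Proceedings of FOCS.} arXiv:2503.16089.
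\item Horstein, M. 1963. ``Sequential Transmission Using Noiseless Feedback.'' \emph{IEEE Transactions on Information Theory} 9.
\item Kapur, M. 2021. ``Characterizing Nonatomic Admissions Markets.'' arXiv:2107.01340.
\item Kipnis, A., and B. Patt-Shamir. 2009. ``A Note on Distributed Stable Matching.'' In \emph{Proceedings of ICDCS.}
\item Mayr, E. W., and A. Subramanian. 1992. ``The Complexity of Circuit Value and Network Stability.'' \emph{Journal of Computer and System Sciences} 44.
\item Nguyen, T., and R. Vohra. 2018. ``Near-Feasible Stable Matchings with Couples.'' \emph{American Economic Review} 108.
\item Ostrovsky, R., and W. Rosenbaum. 2015. ``Fast Distributed Almost Stable Matchings.'' In \emph{Proceedings of PODC.} arXiv:1408.2782.
\item Parnas, M., and D. Ron. 2007. ``Approximating the Minimum Vertex Cover in Sublinear Time and a Connection to Distributed Algorithms.'' \emph{Theoretical Computer Science} 381.
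\item Roth, A. E., and X. Xing. 1997. ``Turnaround Time and Bottlenecks in Market Clearing: Decentralized Matching in the Market for Clinical Psychologists.'' \emph{Journal of Political Economy} 105.
\end{list}

\end{document}
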